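# Cheap Bootstrap Bounds in High Dimension with Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam and Liu (2023) showed that the cheap bootstrap confidence interval attains valid coverage with a single resample, even when the dimension is almost as large as the sample size. Their result consists of a general finite-sample bound and its explicit form for smooth functions of a mean. We give short proofs of both. The general bound follows, with the same constants, from one coupling and a union bound. The explicit bound originally rested on a Berry–Esseen theorem for nonlinear statistics and a high-dimensional bootstrap approximation theorem. Here it needs only the classical univariate Berry–Esseen inequality. The new proof reduces the bound from fourteen terms to two and removes a density assumption.

## 1. Introduction

Bootstrap confidence intervals usually require many resamples, and each resample requires refitting the model. The cheap bootstrap of Lam (2022) replaces resample quantiles by a $t$-statistic, so that the number $B$ of resamples can be as small as one. Lam and Liu (2023), abbreviated LL below, bounded its coverage error in terms of $B$, the sample size $n$ and the dimension $p$.

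Their proof has two stages. The first, LL Theorem 3.1, bounds the coverage error assuming that a resample estimate is nearly normal *with high probability* over the data. The second, LL Theorem 3.5, verifies this assumption for a smooth function of a mean by tracing constants through Pinelis and Molzon (2016) and Zhilova (2020). Yet the estimate is a scalar, and to first order it depends on a single projection of the data. This raises a question: *Can the high-dimensional guarantee be proved with one-dimensional normal approximation alone?*

It can, because the resample estimate only needs to be nearly normal *on average* over the data. We proceed at three levels.

**General Bound by Coupling:** We prove LL Theorem 3.1 by comparing all resamples at once with Gaussian variables that are independent of the data. The error appears as an expected Kolmogorov distance.

**Function-of-Mean Bound from Univariate Tools:** We prove a stronger form of LL Theorem 3.5, and hence validity for $p=o(n)$. Because only an expectation is needed, empirical moments require no concentration inequalities, and the Taylor remainder can be bounded unconditionally.

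**Linear Bound without Logarithms:** For linear functions the same proof gives an error of order $B/\sqrt n$ under a fourth moment. This implies LL Theorems 3.7 and 3.8.

*Notation.* Vector norms are Euclidean and matrix norms are operator norms. We write $P^*$ for probability conditional on the data, and $\Phi$ for the standard normal distribution function. For a real random variable $Y$, let
$$
d(Y)=\sup_x|P(Y\le x)-\Phi(x)|,\qquad d^*(Y)=\sup_x|P^*(Y\le x)-\Phi(x)|.
$$
Let $G=2\Phi-1$ on $[0,\infty)$ be the half-normal distribution function. Since $P(|Y|\le x)=P(Y\le x)-P(Y<-x)$, the distribution function of $|Y|$ is within $2d(Y)$ of $G$, and likewise under $P^*$. Quantile functions are defined by $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, so that $F^{-1}(u)\le x$ if and only if $u\le F(x)$.

## 2. Background on the Cheap Bootstrap

Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^p$, and let $\hat\psi_n$ be the plug-in estimate of a real parameter $\psi$. A resample consists of $n$ draws with replacement from the data. From $B\ge1$ conditionally independent resamples we obtain estimates $\hat\psi_n^{*1},\dots,\hat\psi_n^{*B}$.

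Fix $\alpha\in(0,1)$, and let $t$ be the $(1-\alpha/2)$-quantile of Student's distribution with $B$ degrees of freedom. The cheap bootstrap interval is $\hat\psi_n\pm tS_{n,B}$, where $S_{n,B}^2=B^{-1}\sum_b(\hat\psi_n^{*b}-\hat\psi_n)^2$. Its coverage error is
$$
\mathrm{Err}=\big|P(|\hat\psi_n-\psi|\le tS_{n,B})-(1-\alpha)\big|.
$$

For a constant $\sigma>0$, put
$$
T_0=\frac{\sqrt n(\hat\psi_n-\psi)}{\sigma},\qquad T_b=\frac{\sqrt n(\hat\psi_n^{*b}-\hat\psi_n)}{\sigma},\qquad h(y)=\frac{t\|y\|}{\sqrt B}\quad(y\in\mathbb R^B).
$$
The interval covers $\psi$ exactly when $|T_0|\le h(|T_1|,\dots,|T_B|)$, and $h$ increases in each coordinate on $[0,\infty)^B$. If $Z$ has $B$ i.i.d. half-normal coordinates, the definition of Student's distribution gives
$$
E\,G(h(Z))=1-\alpha. \tag{1}
$$

## 3. High-Dimensional Coverage Bounds

We treat general estimates in Section 3.1, smooth functions of a mean in Section 3.2, and linear functions in Section 3.3. Theorem 1 is proved in full below. The other proofs are in Appendix A.

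### 3.1. General Finite-Sample Bound

**Theorem 1.** *For every $\sigma>0$ and $B\ge1$,*
$$
\mathrm{Err}\le 2d(T_0)+E\min\{1,\,2B\,d^*(T_1)\}. \tag{2}
$$
*In particular, let $\mathcal E_1,\mathcal E_2$ be constants. If $d(T_0)\le\mathcal E_1$, and $d^*(T_1)\le\mathcal E_2$ with probability at least $1-\beta$, then*
$$
\mathrm{Err}\le 2\mathcal E_1+2B\mathcal E_2+\beta. \tag{3}
$$

The second assertion is LL Theorem 3.1.

**Proof.** *Step 1: Couple.* Let $F$ be the distribution function of $|T_1|$ given the data, and let $\varepsilon=2d^*(T_1)$, so that $|F-G|\le\varepsilon$. Take i.i.d. uniform variables $U_1,\dots,U_B$ on $(0,1)$, independent of the data, and set
$$
Y_b=F^{-1}(U_b),\qquad Z_b^\pm=G^{-1}\big((U_b\pm\varepsilon)\bmod 1\big).
$$
If $U_b<1-\varepsilon$, then $F(Z_b^+)\ge G(Z_b^+)-\varepsilon=U_b$, so $Y_b\le Z_b^+$. If $U_b>\varepsilon$, then $G(Y_b)\ge F(Y_b)-\varepsilon\ge U_b-\varepsilon$, so $Y_b\ge Z_b^-$. By a union bound given the data, each of the coordinatewise inequalities $Y\le Z^+$ and $Y\ge Z^-$ fails with probability at most $\delta=E\min\{1,B\varepsilon\}$.

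*Step 2: Compare.* Since $h$ is increasing,
$$
P(|T_0|\le h(Z^-))-\delta\;\le\;P(|T_0|\le h(Y))\;\le\;P(|T_0|\le h(Z^+))+\delta.
$$
The middle term is the coverage probability, because given the data $Y$ has the law of $(|T_1|,\dots,|T_B|)$.

A shift modulo one preserves the uniform law. So, whatever the data, each of the vectors $Z^\pm$ has i.i.d. half-normal coordinates, and each is therefore independent of $T_0$. Conditioning on $Z^\pm$ and using (1) shows that both outer probabilities are within $2d(T_0)$ of $1-\alpha$. This proves (2). Under the additional hypotheses $\delta\le2B\mathcal E_2+\beta$, which gives (3). ∎

### 3.2. Function-of-Mean Models

Now let $\psi=g(\mu)$ with $\mu=EX$. The estimates are $g(\bar X)$ and $g(\bar X^{*b})$, where $\bar X$ and $\bar X^{*b}$ are the sample and resample means.

**Assumption 1.** The function $g$ is twice continuously differentiable on $\mathbb R^p$, and its Hessian has norm at most $H\ge0$ everywhere. The vector $X$ has covariance matrix $\Sigma$, and $\sigma^2=\nabla g(\mu)^\top\Sigma\nabla g(\mu)>0$. The standardized projection
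$$
\xi=\nabla g(\mu)^\top(X-\mu)/\sigma
$$
has a finite fourth moment $\kappa=E\xi^4$.

**Assumption 2.** For some $\tau>0$, we have $E\exp(a^\top(X-\mu))\le\exp(\tau^2\|a\|^2/2)$ for all $a\in\mathbb R^p$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$
\mathrm{Err}\le B\left(49\sqrt{\frac\kappa n}+16\,\frac{H\tau^2(p+\log n)}{\sigma\sqrt n}\right). \tag{4}
$$
*Under Assumption 1 alone,*
$$
\mathrm{Err}\le B\left(33\sqrt{\frac\kappa n}+8\Big(\frac{H\operatorname{tr}\Sigma}{\sigma\sqrt n}\Big)^{1/2}\right). \tag{5}
$$

In the parameters used by LL, the bound (4) takes the following form.

**Corollary 3.** *Let $g\in C^2(\mathbb R^p)$ have Hessian norm at most $H$, and let Assumption 2 hold. Suppose that $\Sigma$ has smallest eigenvalue $\lambda>0$, and that $\|\nabla g(\mu)\|\ge C_{\nabla g}\sqrt p$ for some $C_{\nabla g}>0$. Then*
$$
\mathrm{Err}\le 200B\left(\frac{\tau^3}{\lambda^{3/2}\sqrt n}+\frac{H\tau^2}{C_{\nabla g}\sqrt\lambda}\Big(1+\frac{\log n}{p}\Big)\sqrt{\frac pn}\right). \tag{6}
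$$

LL Theorem 3.5 makes these assumptions and also requires $X$ to have a bounded density. Its bound has the form
$$
6/n+BC\,(\text{ten nonnegative terms})+BC_1\,(\text{three nonnegative terms}),
$$
where $C$ is an unspecified universal constant and $C_1$ depends on the density bound. The fifth of the ten terms is the second term in the parentheses of (6). The seventh is the first term in (6) multiplied by $(1+(\log n)/p)^{3/2}\ge1$. Hence Corollary 3 implies LL Theorem 3.5 with $C=200$, and the other twelve terms can be deleted.

If $\tau$, $H$, $1/\lambda$ and $1/C_{\nabla g}$ stay bounded, then (6) is $B\cdot O\big(\sqrt{p/n}+(\log n)/\sqrt{pn}\big)$. This gives LL Corollary 3.6, including asymptotically exact coverage for fixed $B$ and $p=o(n)$.

### 3.3. Linear Functions

For $g(x)=g_1^\top x+g_2$ we may take $H=0$ in (5).

**Corollary 4.** *If $g$ is linear and Assumption 1 holds, then $\mathrm{Err}\le33B\sqrt{\kappa/n}$.*

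This implies both linear results of LL, which are stated for $n\ge3$.

LL Theorem 3.7 assumes that $\omega=\inf\{w>0:Ee^{|\xi|/w}\le2\}$ is finite, and its bound contains the term $BC\omega^4(\log n)^{11}/\sqrt n$. Expanding the exponential gives $1\le2\omega^2$ and $\kappa\le24\omega^4$. Thus $\sqrt\kappa\le10\omega^4$, and that term suffices.

LL Theorem 3.8 assumes a moment of order $q\ge4$, and its bound is at least $BC_1\sqrt{\kappa\log n}\;n^{-1/2+3/(2q)}$, with $C_1$ depending on $q$. Corollary 4 gives this bound with $C_1=33$. For $q=4$ it improves the rate from $n^{-1/8}\sqrt{\log n}$ to $n^{-1/2}$.

## 4. Discussions and Other Connections

The table compares the ingredients of the two treatments.

| Result in LL | Original proof | Present proof |
|---|---|---|
| Theorem 3.1 | $B+1$ successive replacements in a multiple integral, split over a good and a bad event | One coupling and a union bound |
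| Theorem 3.5 | Pinelis and Molzon (2016, Theorem 2.11) and Zhilova (2020, Theorem 4.2) | Univariate Berry–Esseen, Taylor's theorem and Markov's inequality |
| Theorems 3.7 and 3.8 | Lopes (2022) and Chernozhukov et al. (2020) | The case $H=0$ |

The original proof of the general bound is also elementary, and it could be adapted to give (2). The larger saving comes from applying (2) in place of (3). It replaces the high-dimensional approximation theorems by the two lemmas in Appendix A.

LL remark that their route to Theorem 3.5 appears to pass through a Hanson–Wright inequality for dependent coordinates, and that the classical inequality would require independent coordinates. Neither version is used here. We do not revisit their results on quantile-based intervals or on large $B$.

The individual tools have earlier sources. The pivot (1) is that of Lam (2022). The final conditioning in the proof of Theorem 1 is also the last replacement made by LL, and they use the comparison of shifted quantiles in their analysis of quantile-based intervals. Couplings that rearrange quantiles are classical in extremal problems with fixed marginals (Rüschendorf, 1982). Applying Berry–Esseen conditionally on the data goes back to Singh (1981). Linearization followed by concentration of the remainder is standard, and is used in growing dimension by Rinaldo et al. (2016). Conditioning on bootstrap weights appears in Csörgő and Nasari (2013), among others. The Gaussian integration in Lemma A.2 is the device used by Hsu et al. (2012).

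Among recent works on few resamples, Paul and Kuchibhotla (2026) give finite-sample bounds for intervals built from order statistics, which need $B\ge2/\alpha-1$ in the two-sided case. He et al. (2026) obtain higher-order accuracy for a studentized cheap bootstrap through Edgeworth expansions. Both concern intervals different from the one studied here.

## Appendix A. Proofs

The only external result we use is the classical Berry–Esseen inequality. If $V_1,\dots,V_n$ are i.i.d. real variables with mean $0$ and variance $1$, then
$$
d\Big(n^{-1/2}\sum_iV_i\Big)\le\frac{E|V_1|^3}{2\sqrt n}. \tag{7}
$$
The constant $1/2$ is admissible by Korolev and Shevtsova (2012). Any other absolute constant would change only our numerical factors.

By Theorem 1 it is enough to study one resample. Write it as $X_{I_1},\dots,X_{I_n}$, where the indices are i.i.d. uniform on $\{1,\dots,n\}$ and independent of the data, and call its mean $\bar X^*$. Under Assumption 1, let $\xi_i=\nabla g(\mu)^\top(X_i-\mu)/\sigma$, let $\bar\xi$ be their average, and define
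$$
L_0=\sqrt n\,\bar\xi,\qquad L_1=\frac1{\sqrt n}\sum_j(\xi_{I_j}-\bar\xi),\qquad Q=\|\bar X-\mu\|^2+\|\bar X^*-\mu\|^2.
$$
Put $\eta=\sqrt{\kappa/n}$. Since $\kappa\ge1$, we have $\eta\ge1/n$. The first lemma handles the linear terms and the second handles the remainder.

**Lemma A.1.** *We have $d(L_0)\le\eta/2$ and $E\,d^*(L_1)\le16\eta$.*

**Proof.** Cauchy–Schwarz gives $E|\xi|^3\le\sqrt\kappa$, so the first claim follows from (7).

For the second, let $s^2=n^{-1}\sum_i(\xi_i-\bar\xi)^2$ and $m=n^{-1}\sum_i|\xi_i-\bar\xi|^3$. We claim that
$$
d^*(L_1)\le\sqrt2\,m/\sqrt n+2|s^2-1|. \tag{8}
$$
If $s^2<1/2$, the right side exceeds $1$ and there is nothing to prove. Otherwise (7), applied given the data, yields
$$
d^*(L_1/s)\le\frac{m}{2s^3\sqrt n}\le\frac{\sqrt2\,m}{\sqrt n}.
$$
Also $|\Phi(x/s)-\Phi(x)|\le|s^2-1|$. Indeed, for $v\ge1/2$ the derivative of $v\mapsto\Phi(x/\sqrt v)$ has absolute value at most $\sup_y|y\Phi'(y)|/(2v)\le1$. This proves (8).

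Minkowski's inequality gives $Em=E|\xi_1-\bar\xi|^3\le8E|\xi|^3\le8\sqrt\kappa$. Since $s^2-1=n^{-1}\sum_i(\xi_i^2-1)-\bar\xi^{\,2}$, we also have $E|s^2-1|\le\eta+1/n\le2\eta$. Taking expectations in (8) gives $E\,d^*(L_1)\le(8\sqrt2+4)\eta\le16\eta$. ∎

**Lemma A.2.** *We have $EQ\le3\operatorname{tr}\Sigma/n$. Under Assumption 2,*
$$
P\big(Q>16\tau^2(p+\log n)/n\big)\le4/n.
$$

**Proof.** We condition on the indices instead of the data. Let $W_i$ be the number of $j$ with $I_j=i$, and put
$$
K=\sum_iW_i^2=n+2\sum_{j<k}\mathbf 1\{I_j=I_k\}.
$$
The indicators are pairwise independent with mean $1/n$. Hence $EK=2n-1$ and $\operatorname{Var}K\le2n$, and Chebyshev's inequality gives $P(K>3n)\le2/n$.

Given the indices, $\bar X^*-\mu=n^{-1}\sum_iW_i(X_i-\mu)$ is a sum of independent centered vectors. Therefore
$$
EQ=\Big(\frac1n+\frac{EK}{n^2}\Big)\operatorname{tr}\Sigma\le\frac{3\operatorname{tr}\Sigma}{n}.
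$$

For the tail bound, suppose that a random vector $V\in\mathbb R^p$ satisfies $Ee^{a^\top V}\le e^{v\|a\|^2/2}$ for all $a$, where $v>0$. Let $\Gamma$ be an independent standard normal vector. Integrating in the two possible orders gives
$$
Ee^{\|V\|^2/(4v)}=Ee^{\Gamma^\top V/\sqrt{2v}}\le Ee^{\|\Gamma\|^2/4}=2^{p/2}.
$$
By Markov's inequality, $P(\|V\|^2>4v(p+\log n))\le1/n$.

Under Assumption 2 this applies to $\bar X-\mu$ with $v=\tau^2/n$. Given any indices with $K\le3n$, it applies to $\bar X^*-\mu$ with $v=3\tau^2/n\ge\tau^2K/n^2$. The two thresholds add up to $16\tau^2(p+\log n)/n$, and the three exceptional probabilities add up to at most $4/n$. ∎

**Proof of Theorem 2.** Expand both $g(\bar X)$ and $g(\bar X^*)$ around $\mu$. Taylor's theorem gives
$$
|g(x)-g(\mu)-\nabla g(\mu)^\top(x-\mu)|\le H\|x-\mu\|^2/2.
$$
Hence both $|T_0-L_0|$ and $|T_1-L_1|$ are at most
$$
R=\frac{H\sqrt n}{2\sigma}\,Q.
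$$

Fix $r\ge0$ and $b\in\{0,1\}$. On the event $R\le r$, the inequality $L_b\le x-r$ implies $T_b\le x$, which in turn implies $L_b\le x+r$. Since $\Phi$ is $\tfrac12$-Lipschitz,
$$
d(T_0)\le d(L_0)+\frac r2+P(R>r),\qquad d^*(T_1)\le d^*(L_1)+\frac r2+P^*(R>r).
$$
By (2), $\mathrm{Err}\le2d(T_0)+2B\,E\,d^*(T_1)$. Using Lemma A.1, the identity $E\,P^*(R>r)=P(R>r)$ and $B\ge1$, we obtain
$$
\mathrm{Err}\le B\big(33\eta+2r+4P(R>r)\big). \tag{9}
$$

For (4), take $r=8H\tau^2(p+\log n)/(\sigma\sqrt n)$ in (9). Lemma A.2 gives $P(R>r)\le4/n\le4\eta$, and (4) follows.

For (5), take $r^2=3H\operatorname{tr}\Sigma/(2\sigma\sqrt n)$. Lemma A.2 gives $ER\le r^2$, so $P(R>r)\le r$ by Markov's inequality. This also holds when $r=0$, since then $R=0$. Now (5) follows from (9) and $6\sqrt{3/2}<8$. ∎

**Proof of Corollary 3.** We have $\sigma^2\ge\lambda\|\nabla g(\mu)\|^2\ge\lambda C_{\nabla g}^2p>0$. With $v=\tau^2/\lambda$, Assumption 2 therefore gives $Ee^{u\xi}\le e^{vu^2/2}$ for all real $u$. Expanding at $u=0$ shows that $v\ge E\xi^2=1$. Markov's inequality applied to $e^{\pm x\xi/v}$ gives $P(|\xi|>x)\le2e^{-x^2/(2v)}$, so
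$$
\kappa\le\int_0^\infty8x^3e^{-x^2/(2v)}\,dx=16v^2.
$$
Thus Assumption 1 holds, and $\sqrt\kappa\le4v\le4\tau^3/\lambda^{3/2}$. Substituting this bound and $\sigma\ge C_{\nabla g}\sqrt{\lambda p}$ into (4) gives (6). ∎
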